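\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage{times}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\vol}{\mathrm{Vol}}
\newcommand{\ent}{\mathrm{Ent}}
\newcommand{\per}{\mathrm{Per}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vphi}{\varphi}
\newcommand{\id}{\mathrm{Id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Neumann eigenvalues of convex bodies between\\ KLS isoperimetry and Weyl's law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

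\begin{abstract}
We determine, up to universal constants and for all $k$ and $n$, the infimum of the ratio between the $k$-th and the first positive Neumann eigenvalues of a convex body in $\RR^n$. For $k \leq 2^n$ it is of order $1 + \log^3(k+1)/n^2$, and it tends to one when $\log k = o(n^{2/3})$.
\end{abstract}

\section{Introduction}

How many eigenvalues of a high-dimensional convex body can lie close to its spectral gap? For a convex body $K \subseteq \RR^n$, let
$$ 0 = \lambda_0(K) < \lambda_1(K) \leq \lambda_2(K) \leq \ldots $$
be the eigenvalues of the Neumann Laplacian, repeated according to multiplicity. For $n, k \geq 1$ define
$$ R(n,k) := \inf_{K \subseteq \RR^n} \frac{\lambda_k(K)}{\lambda_1(K)}, $$
where the infimum is over all convex bodies. The question asks how large $k$ must be for $R(n,k)$ to become large.

The two ends of the spectrum are governed by two well-known theorems. Write $\cov(K)$ for the covariance matrix of the uniform probability measure on $K$. The body is \emph{isotropic} if it is centered and $\cov(K) = \id$. Linear test functions show that
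\begin{equation}\label{eq_linear}
\lambda_1(K) \leq \| \cov(K) \|_{op}^{-1}.
\end{equation}
Kannan, Lov\'asz and Simonovits \cite{KLS} conjectured that \eqref{eq_linear} can be reversed up to a universal constant. This KLS conjecture was recently proven, see Bizeul, Klartag and Lehec \cite{BKL} and Balasubramanian and Kasiviswanathan \cite{BaK}. Thus,
\begin{equation}\label{eq_KLS}
c \leq \lambda_1(K) \leq 1 \qquad \text{when $K$ is isotropic}.
\end{equation}
At the other end, Weyl's law expresses the limit of $\lambda_k(K) / k^{2/n}$ as $k \to \infty$ in terms of the volume of $K$. Bourgain's slicing problem, which was solved by Klartag and Lehec \cite{KL_slicing} using a bound of Guan \cite{guan}, is therefore equivalent to the statement that
\begin{equation}\label{eq_weyl}
c \leq \lim_{k \to \infty} \frac{\lambda_k(K)}{n k^{2/n}} \leq C \qquad \text{when $K$ is isotropic}.
\end{equation}
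In view of \eqref{eq_KLS} and \eqref{eq_weyl}, one might guess that all isotropic convex bodies have roughly the spectrum of the cube. For $A \geq 1$, the cube has at most $(n+1)^A$ eigenvalues in $[0, A \lambda_1]$. The guess is supported by a theorem of Klartag \cite{ptrf}, according to which the multiplicity of $\lambda_1(K)$ is at most $n$ for any smooth convex body.

Eigenvalue ratios of convex bodies have been studied by several authors. In the direction opposite to ours, Liu \cite{liu} proved that $\lambda_k \leq C k^2 \lambda_1$, and the order in $k$ is optimal. The best lower bound that we are aware of is
\begin{equation}\label{eq_funano}
R(n,k) \geq c k^{2/n},
\end{equation}
which Funano \cite{funano1} deduced from results of Cheng and Li \cite{CL} and E. Milman \cite{milman_role}. See \cite{funano2} for an extension to the ratios $\lambda_k / \lambda_\ell$, with constants that depend on $n$. Inequality \eqref{eq_funano} gives no information until $k$ is exponential in $n$. The truth turns out to be far from both \eqref{eq_funano} and the behavior of the cube. Denote
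$$ \xi = \xi(n,k) = \frac{\log^3 (k+1)}{n^2}, \qquad \qquad
\Psi(n,k) = \begin{cases} 1 + \xi & \text{if } k \leq 2^n, \\ n k^{2/n} & \text{if } k > 2^n. \end{cases} $$

\begin{theorem}\label{thm_main}
For any $n, k \geq 1$,
$$ c \Psi(n,k) \leq R(n,k) \leq C \Psi(n,k), $$
where $c, C > 0$ are universal constants. The same two bounds hold for the infimum of $\lambda_k(K)$ over all isotropic convex bodies $K \subseteq \RR^n$. Moreover, if $\xi \leq 1$ then
$$ R(n,k) \leq 1 + C \xi^{1/7}. $$
\end{theorem}

Thus, as $n \to \infty$,
$$ R(n,k) \to 1 \quad \text{if} \quad \frac{\log k}{n^{2/3}} \to 0, \qquad \qquad R(n,k) \to \infty \quad \text{if} \quad \frac{\log k}{n^{2/3}} \to \infty. $$
In particular, for fixed $\eps > 0$ and large $n$, the maximal number of eigenvalues of a convex body in the interval $[\lambda_1, (1+\eps) \lambda_1]$ is $\exp(\Theta_\eps(n^{2/3}))$. This is in contrast with the bound $n$ for the exact multiplicity.

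The exponent can be explained as follows. An isotropic convex body may contain, in a region of exponentially small measure, $d$-dimensional balls that are $n/d$ times larger than an isotropic ball. Such a ball carries $2^d$ disjointly supported functions with Rayleigh quotient of order $d^3/n^2$. Confining these functions to the remote region adds only a constant to the Rayleigh quotient.

The lower bound in Theorem \ref{thm_main} comes from a general estimate for the heat trace. Let $\mu$ be a probability measure on $\RR^n$ with a log-concave density and bounded support. Set
\begin{equation}\label{eq_minmax}
\lambda_k(\mu) = \inf_{\dim E = k+1} \ \sup_{0 \neq f \in E} \frac{\int |\nabla f|^2 d\mu}{\int f^2 d\mu},
\end{equation}
where $E \subseteq L^2(\mu)$ ranges over spaces of Lipschitz functions. These are the eigenvalues of $-L$, where $L$ is the weighted Neumann Laplacian of $\mu$, and $\tr \, e^{sL} = \sum_{k \geq 0} e^{-s \lambda_k(\mu)}$. When $\mu$ is uniform on $K$ we recover $\lambda_k(K)$. For $t \geq 0$ and $\theta \in \RR^n$, the \emph{Gaussian tilt} $\mu_{t,\theta}$ is the probability measure proportional to $e^{\theta \cdot x - t |x|^2/2} d\mu(x)$.

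\begin{theorem}\label{thm_trace}
Let $\mu$ be a probability measure on $\RR^n$ with a log-concave density and bounded support. Let $\tau: (0, \infty) \to (0,\infty)$ be a non-increasing function such that
\begin{equation}\label{eq_tau}
\tr \, \cov(\mu_{t,\theta}) \leq \tau(t) \qquad \text{for all } t > 0, \ \theta \in \RR^n.
\end{equation}
Then for any $s > 0$,
$$ \log \tr \, e^{sL} \leq C \int_0^{1/s} \tau(t) \, dt, $$
where $C > 0$ is a universal constant. One may take $C = 2020$.
\end{theorem}

Bounds on the \emph{operator norm} of the covariance of all tilts are known to yield spectral gap and log-Sobolev inequalities, see Chen and Eldan \cite{CE}. Theorem \ref{thm_trace} says that bounds on the \emph{trace} control the number of eigenvalues. For spin systems at high temperature, higher eigenvalues were studied by localization methods in \cite{CGMV}. Combining Theorem \ref{thm_trace} with the slicing theorem we obtain the following.

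\begin{corollary}\label{cor_trace}
Let $K \subseteq \RR^n$ be a convex body and set $\sigma^2 = \| \cov(K) \|_{op}$. Let $\mu$ be any probability measure with a log-concave density that is supported in $K$. Then for all $s > 0$ and $k \geq 1$,
$$ \log \tr \, e^{sL} \leq \frac{C \sigma n}{\sqrt{s}} \qquad \text{and} \qquad \lambda_k(\mu) \geq \frac{c \log^3(k+1)}{\sigma^2 n^2}. $$
Conversely, whenever $1 \leq s \leq c n^{2/3}$, there is an isotropic convex body in $\RR^n$ whose uniform measure satisfies $\log \tr \, e^{sL} \geq c n / \sqrt{s}$.
\end{corollary}

Theorem \ref{thm_main} also has an isoperimetric form. The \emph{multiway Cheeger constant} of $K$ is
$$ h_k(K) = \inf_{A_0, \ldots, A_k} \ \max_{0 \leq i \leq k} \frac{\per(A_i)}{\vol_n(A_i)}, $$
where $A_0, \ldots, A_k \subseteq K$ are disjoint Borel sets of positive volume, and $\per$ is the perimeter relative to the interior of $K$. The KLS conjecture in its original form concerns $h_1(K)$.

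\begin{corollary}\label{cor_cheeger}
For $1 \leq k \leq 2^n$, the infimum of $h_k(K)$ over all isotropic convex bodies $K \subseteq \RR^n$ lies between two universal multiples of $1 + n^{-1} \log^{3/2}(k+1)$.
\end{corollary}

Our starting point is a side remark in the paper of Klartag and Lehec on polylogarithmic bounds \cite[Remark 3.3]{KL_polylog}. Let $P_s$ be convolution with a Gaussian of covariance $s \cdot \id$, and let $Q_s$ be its adjoint relative to $\mu$, as in Klartag and Putterman \cite{KP}. The remark is that $P_s Q_s$ dominates $e^{sL}$ in the sense of traces. We apply this inequality to the measures produced by Eldan's stochastic localization \cite{eldan1, LV}, and we show that the number of low eigenfunctions lost in the localization is controlled by a mutual information. The main work is to bound this mutual information without a logarithmic loss. Theorem \ref{thm_trace} uses neither the slicing theorem nor the KLS theorem. The KLS theorem is needed only for the lower bounds for isotropic bodies in Theorem \ref{thm_main} and Corollary \ref{cor_cheeger}, and only when $\xi \leq 1$.

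\medskip
We denote positive universal constants by $c, C, C_0$ and so on, and different occurrences may stand for different values. The Euclidean unit ball in $\RR^d$ is $B^d$. We write $D(\nu \| \eta)$ for the relative entropy and $I(X;Y)$ for the mutual information. For a vector-valued function $F = (F_1, \ldots, F_N)$ we set $|\nabla F|^2 = \sum_i |\nabla F_i|^2$. Logarithms are natural.

\section{Orthonormal functions along stochastic localization}\label{sec_setting}

In this section and in the next, $\mu$ and $\tau$ are as in Theorem \ref{thm_trace}. We denote
$$ \Gamma(t) = \int_0^t \tau(u) \, du, $$
and we may assume that $\Gamma$ is finite. Since $\tau$ is non-increasing,
\begin{equation}\label{eq_Gamma}
t \tau(t) \leq \Gamma(t), \qquad \sum_{j \geq 0} 2^{-j} t \, \tau(2^{-j} t) \leq 2 \Gamma(t), \qquad \Gamma(10 t) \leq 10 \, \Gamma(t).
\end{equation}

A probability measure $\eta$ is \emph{$t$-uniformly log-concave} if its density remains log-concave after multiplication by $e^{t|x|^2/2}$. The tilts $\mu_{t,\theta}$ have this property. For $t > 0$, such a measure satisfies the Brascamp-Lieb, log-Sobolev and Talagrand inequalities (see \cite{BGL, BL}):
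\begin{equation}\label{eq_uniform}
\cov(\eta) \leq \frac{\id}{t}, \qquad D(h^2 \eta \| \eta) \leq \frac{2}{t} \int |\nabla h|^2 d\eta, \qquad d_W^2(\eta', \eta) \leq \frac{2}{t} D(\eta' \| \eta).
\end{equation}
Here $h$ is locally Lipschitz with $\int h^2 d\eta = 1$, the measure $\eta'$ is any probability measure, and $d_W$ is the quadratic Wasserstein distance.

We shall run stochastic localization on measures that are not log-concave, and we use its description by conditioning \cite{EM, KP}. Let $\nu$ be any probability measure on $\RR^n$ with bounded support, and define its tilts $\nu_{t,\theta}$ as above. Let $X$ have law $\nu$, let $(W_t)$ be an independent standard Brownian motion, and set
$$ \theta_t = t X + W_t. $$
The conditional law of $X$ given $(\theta_u)_{u \leq t}$ is $\nu_{t,\theta_t}$. Consider the mean-square error and the mutual information,
$$ M_\nu(t) = \EE \, \tr \, \cov(\nu_{t,\theta_t}), \qquad I_\nu(t) = I(X; \theta_t) = \EE \, D(\nu_{t,\theta_t} \| \nu). $$
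The function $M_\nu$ is non-increasing, and by Duncan's formula \cite{duncan, GSV},
\begin{equation}\label{eq_immse}
I_\nu(t) = \frac{1}{2} \int_0^t M_\nu(u) \, du.
\end{equation}
Suppose now that $\nu = g^2 \mu$. Then $\nu_{t,\theta}$ is proportional to $g^2 \mu_{t,\theta}$. The density of $\theta_t$ with respect to the law of $W_t$ is $\theta \mapsto \int e^{\theta \cdot x - t|x|^2/2} g^2(x) d\mu(x)$. Hence, for any measurable $\vphi \geq 0$,
\begin{equation}\label{eq_average}
\EE \left[ \frac{\int \vphi \, d\mu_{t,\theta_t}}{\int g^2 \, d\mu_{t,\theta_t}} \right] = \EE \int \vphi(x) e^{W_t \cdot x - t|x|^2/2} \, d\mu(x) = \int \vphi \, d\mu.
\end{equation}

Our first ingredient states that if $g$ has small energy, then localization reveals little information about $X$.

\begin{proposition}\label{prop_info}
Let $g$ be a Lipschitz function with $\int g^2 d\mu = 1$, and set $\nu = g^2 \mu$. Then for any $t > 0$,
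$$ I_\nu(t) \leq \frac{1}{2t} \int |\nabla g|^2 d\mu + 100 \, \Gamma(t). $$
\end{proposition}

The proof is given in Section \ref{sec_info}. The second ingredient bounds the number of orthonormal functions of small energy once localization has been carried out.

\begin{lemma}\label{lem_uniform}
Let $t > 0$ and let $\eta$ be a $t$-uniformly log-concave probability measure with bounded support. If $h_1, \ldots, h_N$ are Lipschitz and orthonormal in $L^2(\eta)$, then
$$ \sum_{i=1}^N \exp \left( - \frac{4}{t} \int |\nabla h_i|^2 d\eta \right) \leq \exp \big( t \cdot \tr \, \cov(\eta) \big). $$
\end{lemma}

E. Milman \cite{milman_spec} compared the spectrum of such a measure with that of a Gaussian, which gives a bound of the form $e^{Cn}$ for this sum. Lemma \ref{lem_uniform}, proven in Section \ref{sec_uniform}, replaces the dimension by $t \cdot \tr \, \cov(\eta)$. The two ingredients combine as follows.

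\begin{proposition}\label{prop_count}
Let $f_1, \ldots, f_N$ be Lipschitz and orthonormal in $L^2(\mu)$. Then for any $t > 0$,
$$ \log N \leq \frac{5}{t} \cdot \frac{1}{N} \sum_{i=1}^N \int |\nabla f_i|^2 d\mu + 101 \, \Gamma(t). $$
\end{proposition}

\begin{proof}
Set $F = N^{-1/2} (f_1, \ldots, f_N)$ and $g = |F|$. Then $\nu = g^2 \mu$ is a probability measure, and $|\nabla g| \leq |\nabla F|$ almost everywhere. Fix $\theta \in \RR^n$, write $\eta = \mu_{t,\theta}$ and $Z = \int g^2 d\eta$, and consider the Gram matrix
$$ S = \frac{1}{Z} \int F \otimes F \, d\eta \in \RR^{N \times N}. $$
It is positive definite and has trace one. Let $\beta_1, \ldots, \beta_N$ be its eigenvalues and $e_1, \ldots, e_N$ a corresponding orthonormal basis of eigenvectors.

Consider the Markov kernel that sends a point $x$ with $F(x) \neq 0$ to the index $i$ with probability $(F(x) \cdot e_i)^2 / |F(x)|^2$. It maps $\nu_{t,\theta} = g^2 \eta / Z$ to the probability vector $(\beta_i)$. Since $\int F \otimes F \, d\mu = \id / N$, it maps $\nu$ to the uniform probability vector. By the data processing inequality,
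\begin{equation}\label{eq_dp}
\log N + \sum_i \beta_i \log \beta_i \leq D(\nu_{t,\theta} \| \nu).
\end{equation}
The functions $h_i = (F \cdot e_i) / \sqrt{Z \beta_i}$ are orthonormal in $L^2(\eta)$. Their energies $E_i = \int |\nabla h_i|^2 d\eta$ satisfy $\sum_i \beta_i E_i = Z^{-1} \int |\nabla F|^2 d\eta$. By Jensen's inequality, Lemma \ref{lem_uniform} and \eqref{eq_tau},
\begin{equation}\label{eq_jensen}
\sum_i \beta_i \log \frac{e^{-4 E_i / t}}{\beta_i} \leq \log \sum_i e^{-4 E_i / t} \leq t \tau(t).
\end{equation}
Adding \eqref{eq_dp} and \eqref{eq_jensen}, we find that for every $\theta \in \RR^n$,
$$ \log N \leq D(\nu_{t,\theta} \| \nu) + \frac{4}{t} \cdot \frac{\int |\nabla F|^2 d\mu_{t,\theta}}{\int g^2 d\mu_{t,\theta}} + t \tau(t). $$
Substitute $\theta = \theta_t$, where $(\theta_t)$ is the process associated with $\nu$, and take the expectation. By \eqref{eq_average} and \eqref{eq_Gamma},
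$$ \log N \leq I_\nu(t) + \frac{4}{t} \int |\nabla F|^2 d\mu + \Gamma(t). $$
It remains to apply Proposition \ref{prop_info}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_trace}]
By Proposition \ref{prop_count} and \eqref{eq_minmax}, for all $k \geq 0$ and $t > 0$,
$$ \log (k+1) \leq \frac{5 \lambda_k(\mu)}{t} + 101 \, \Gamma(t). $$
In particular the spectrum is discrete. Taking $t = 10/s$ and using \eqref{eq_Gamma},
$$ \tr \, e^{sL} \leq e^{2020 \, \Gamma(1/s)} \sum_{k \geq 0} \frac{1}{(k+1)^2} \leq 2 e^{2020 \, \Gamma(1/s)}. $$
To remove the factor $2$, apply this inequality to the product measure $\mu^{\otimes p}$. Its heat trace is $(\tr \, e^{sL})^p$. Its Gaussian tilts are products of tilts of $\mu$, so it satisfies \eqref{eq_tau} with $p \tau$ in place of $\tau$. Take the $p$-th root and let $p \to \infty$.
\end{proof}

\begin{remark}
In the language of quantum measurements, $\log N + \EE \sum_i \beta_i \log \beta_i$ is the information gain of Groenewold \cite{groenewold}, for a noisy measurement of position. Inequality \eqref{eq_dp} is an elementary case of the monotonicity of quantum relative entropy. The use of mutual information to measure the cost of decomposing a measure by stochastic localization appears in Eldan \cite{eldan2} and in El Alaoui and Montanari \cite{EM}.
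\end{remark}

Sections \ref{sec_info} and \ref{sec_uniform} contain the two proofs that were postponed. In Section \ref{sec_cov} we find a suitable function $\tau$ for measures that are supported in a convex body, and in Section \ref{sec_example} we construct the extremal bodies. Theorem \ref{thm_main} and its corollaries are deduced in Section \ref{sec_proof}.

\section{Controlling the mutual information}\label{sec_info}

Here we prove Proposition \ref{prop_info}. The hypothesis \eqref{eq_tau} concerns $\mu$, while we need to estimate the mean-square error of $\nu$, which may live in a region that is very atypical for $\mu$. The next lemma transfers information from one measure to another.

\begin{lemma}\label{lem_transfer}
Let $\nu$ and $\eta$ be probability measures on $\RR^n$ with bounded support. Let $\tau_0 > 0$ and assume that $\tr \, \cov(\eta_{0,y}) \leq \tau_0$ for all $y \in \RR^n$. Then for any $v > 0$,
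$$ M_\nu(v)^2 \leq \tau_0 \left( M_\nu(0) + \frac{2 D(\nu \| \eta)}{v} \right). $$
\end{lemma}

\begin{proof}
Let $X$ have law $\nu$ and let $\theta_v = vX + W_v$. Given $(X, W_v)$, draw $X'$ from the measure $\nu_{v,\theta_v}$. Then $(X', \theta_v)$ has the same law as $(X, \theta_v)$, and $X, X'$ are conditionally independent given $\theta_v$. Therefore
\begin{equation}\label{eq_replica}
\EE [W_v \cdot X'] = \EE [\theta_v \cdot X'] - v \EE [X \cdot X'] = v \EE |X|^2 - v \EE \big| \EE[X | \theta_v] \big|^2 = v M_\nu(v).
\end{equation}
Moreover, $X'$ depends on $W_v$ only through $\theta_v$. By data processing and \eqref{eq_immse},
\begin{equation}\label{eq_infoW}
I(W_v; X') \leq I(\theta_v; X') = I_\nu(v) \leq \frac{v}{2} M_\nu(0).
\end{equation}
Let $\Lambda(y) = \log \int e^{y \cdot x} d\eta(x)$. Then $\Lambda(0) = 0$ and $\Delta \Lambda(y) = \tr \, \cov(\eta_{0,y}) \leq \tau_0$. It\^o's formula gives $\EE \Lambda(r W_v) \leq r^2 v \tau_0 / 2$ for any $r > 0$. Let $\nu^w$ be the conditional law of $X'$ given $W_v = w$. By the Gibbs variational principle,
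$$ r \int w \cdot x \, d\nu^w(x) \leq \Lambda(r w) + D(\nu^w \| \eta). $$
Since $X'$ has law $\nu$, we have $\EE D(\nu^{W_v} \| \eta) = I(W_v; X') + D(\nu \| \eta)$. Averaging over $w$ and using \eqref{eq_replica} and \eqref{eq_infoW},
$$ r v M_\nu(v) \leq \frac{r^2 v \tau_0}{2} + \frac{v}{2} M_\nu(0) + D(\nu \| \eta). $$
The choice $r = M_\nu(v) / \tau_0$ yields the lemma.
\end{proof}

We apply Lemma \ref{lem_transfer} to the localized measure at time $u$. The reference measure is a tilt of $\mu$ at a later time $t$, placed at the current barycenter.

\begin{lemma}\label{lem_step}
Let $\nu = g^2 \mu$ be as in Proposition \ref{prop_info} and let $\cE \geq \int |\nabla g|^2 d\mu$. Then for $t, v > 0$ and $0 \leq u \leq t$,
$$ M_\nu(u+v)^2 \leq \tau(t) \left[ M_\nu(u) + \frac{2}{v} \left( \frac{4 \cE}{t} + t M_\nu(u) \right) \right]. $$
\end{lemma}

\begin{proof}
Condition on the process up to time $u$, and write $\theta = \theta_u$. The conditional law of $X$ is $\nu' = \nu_{u,\theta}$. Let $b$ be its barycenter, and set
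$$ \eta = \mu_{t, \theta + (t-u) b}. $$
Thus $\eta$ is proportional to $e^{-(t-u)|x-b|^2/2} d\mu_{u,\theta}(x)$. It follows that $\nu' = h^2 \eta$, where $h$ is a constant multiple of $g(x) e^{(t-u)|x-b|^2/4}$. The measure $\eta$ is $t$-uniformly log-concave, and the log-Sobolev inequality in \eqref{eq_uniform} gives
$$ D(\nu' \| \eta) \leq \frac{2}{t} \cdot \frac{\int \left| \nabla g + \frac{t-u}{2} g(x) (x-b) \right|^2 d\mu_{u,\theta}(x)}{\int g^2 d\mu_{u,\theta}}
\leq \frac{4}{t} \cdot \frac{\int |\nabla g|^2 d\mu_{u,\theta}}{\int g^2 d\mu_{u,\theta}} + t M_{\nu'}(0). $$
Note that $\EE M_{\nu'}(0) = M_\nu(u)$. Hence, by \eqref{eq_average},
\begin{equation}\label{eq_ED}
\EE D(\nu' \| \eta) \leq \frac{4 \cE}{t} + t M_\nu(u).
\end{equation}
Each linear tilt $\eta_{0,y}$ is of the form $\mu_{t,\theta'}$, so Lemma \ref{lem_transfer} applies to $\nu'$ and $\eta$ with $\tau_0 = \tau(t)$. Finally, $\theta_{u+v} - \theta_u = vX + (W_{u+v} - W_u)$, and consequently $M_\nu(u+v) = \EE M_{\nu'}(v)$. By Jensen's inequality,
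$$ M_\nu(u+v)^2 \leq \EE \left[ M_{\nu'}(v)^2 \right] \leq \tau(t) \left[ M_\nu(u) + \frac{2}{v} \EE D(\nu' \| \eta) \right], $$
and we conclude by \eqref{eq_ED}.
\end{proof}

Lemma \ref{lem_step} shows that the error can be divided by four in a short time. Iterating it proves the proposition.

\begin{proof}[Proof of Proposition \ref{prop_info}]
Fix $t > 0$ and set $\cE = \int |\nabla g|^2 d\mu + 40 t \Gamma(t)$. For $j \geq 0$ define
$$ t_j = 2^{-j} t, \qquad M_j = \frac{\cE}{t_j^2}, \qquad v_j = \frac{20 t_j \tau(t_j)}{M_j}, \qquad u_j = \sum_{i \geq j} v_i. $$
By \eqref{eq_Gamma},
$$ \frac{v_j}{t_j} = \frac{20 t_j^2 \tau(t_j)}{\cE} \leq \frac{20 t \Gamma(t)}{\cE} \leq \frac{1}{2}, $$
and hence $u_j \leq t_j$. We claim that
\begin{equation}\label{eq_claim}
M_\nu(u_j) \leq M_j \qquad \text{for all } j \geq 0.
\end{equation}
This is true for all large $j$, since $M_j \to \infty$ while $M_\nu$ is bounded. Assume that $M_\nu(u_{j+1}) \leq M_{j+1} = 4 M_j$. Apply Lemma \ref{lem_step} with $u_{j+1}, v_j$ and $t_j$ in place of $u, v$ and $t$. Since $\cE / t_j = t_j M_j$ and $t_j / v_j \geq 2$,
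$$ M_\nu(u_j)^2 \leq \tau(t_j) M_j \left( 4 + \frac{16 t_j}{v_j} \right) \leq \frac{18 t_j \tau(t_j)}{v_j} M_j \leq M_j^2. $$
This proves \eqref{eq_claim} by backward induction.

The function $M_\nu$ is non-increasing. It is thus at most $4 M_j$ on the interval $[u_{j+1}, u_j]$, whose length is $v_j$, and at most $M_0$ on $[u_0, t]$. Using \eqref{eq_Gamma} once more,
$$ \int_0^t M_\nu(u) \, du \leq \sum_{j \geq 0} 4 v_j M_j + t M_0 = 80 \sum_{j \geq 0} t_j \tau(t_j) + \frac{\cE}{t} \leq 200 \, \Gamma(t) + \frac{1}{t} \int |\nabla g|^2 d\mu. $$
The proposition follows from \eqref{eq_immse}.
\end{proof}

\begin{remark}
If $\nu$ is supported in $K$, then \eqref{eq_replica} and \eqref{eq_immse} give at once
$$ I_\nu(t) \leq \sqrt{t} \cdot \EE \sup_{x \in K} W_1 \cdot x, $$
with no assumption on the energy. The Gaussian width on the right-hand side is of order $n \sqrt{\log n}$ for the isotropic simplex; see Bizeul \cite{bizeul} and Paouris and Pathak \cite{PP} for optimal mean width estimates. This simpler bound would therefore lose a logarithmic factor in Theorem \ref{thm_main}.
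\end{remark}

\section{The heat trace of a uniformly log-concave measure}\label{sec_uniform}

Here we prove Lemma \ref{lem_uniform}. Let $\eta$ be a probability measure on $\RR^n$ with a log-concave density. For $s > 0$ let $\gamma_s$ be the centered Gaussian density of covariance $s \cdot \id$, let $\rho_s$ be the density of $\eta_s = \eta * \gamma_s$, and set
$$ Q_s h(y) = \frac{1}{\rho_s(y)} \int h(x) \gamma_s(y - x) \, d\eta(x). $$
If $h$ is Lipschitz and $\int h^2 d\eta = 1$, then
\begin{equation}\label{eq_KL}
\| Q_s h \|_{L^2(\eta_s)}^2 \geq \exp \left( - s \int |\nabla h|^2 d\eta \right).
\end{equation}
This is \cite[Lemma 3.1]{KL_polylog}. It is stated there for smooth, positive densities, but it is derived from the monotonicity of the Rayleigh quotient of $Q_s h$, which holds for every log-concave density \cite[Theorem 2.4 and Lemma 2.5]{KP}.

\begin{proof}[Proof of Lemma \ref{lem_uniform}]
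We may assume that $\eta$ is centered. Write $V = \int |x|^2 d\eta = \tr \, \cov(\eta)$ and take $s = 4/t$. By \eqref{eq_KL}, and by Bessel's inequality in $L^2(\eta)$ applied for each $y$,
\begin{equation}\label{eq_HS}
\sum_i \exp \left( - s \int |\nabla h_i|^2 d\eta \right) \leq \sum_i \| Q_s h_i \|_{L^2(\eta_s)}^2 \leq \iint \frac{\gamma_s(y-x)^2}{\rho_s(y)} \, dy \, d\eta(x).
\end{equation}
The right-hand side is the trace of $P_s Q_s = Q_s^* Q_s$. By Jensen's inequality,
$$ \rho_s(y) = \gamma_s(y) \int e^{x \cdot y / s - |x|^2/(2s)} d\eta(x) \geq \gamma_s(y) e^{-V/(2s)}. $$
Since $\int \gamma_s(y-x)^2 / \gamma_s(y) \, dy = e^{|x|^2/s}$, the right-hand side of \eqref{eq_HS} is at most
$$ e^{tV/8} \int e^{t|x|^2/4} d\eta(x). $$
Let $\eta'$ be the probability measure proportional to $e^{t|x|^2/4} d\eta(x)$. By Talagrand's inequality in \eqref{eq_uniform},
$$ \int |x|^2 d\eta' \leq 2V + 2 d_W^2(\eta', \eta) \leq 2V + \frac{4}{t} D(\eta' \| \eta). $$
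Consequently,
$$ \log \int e^{t|x|^2/4} d\eta = \frac{t}{4} \int |x|^2 d\eta' - D(\eta' \| \eta) \leq \frac{tV}{2}. $$
The sum in \eqref{eq_HS} is therefore at most $e^{5tV/8} \leq e^{tV}$.
\end{proof}

\section{Bounding the covariance matrix inside a convex body}\label{sec_cov}

Write $\ent$ for the differential entropy. We use the slicing theorem in the following form \cite[Theorem 1.2 and formula (6)]{KL_slicing}: any probability measure $\eta$ on $\RR^j$ with a log-concave density satisfies
\begin{equation}\label{eq_slicing}
\ent(\eta) \geq \frac{1}{2} \log \det \cov(\eta) - C j.
\end{equation}
We also need the Rogers-Shephard inequality \cite{RS}. Let $K \subseteq \RR^n$ be a convex body, let $E$ be a $j$-dimensional subspace, and let $\pi_E$ be the orthogonal projection onto $E$. Then
\begin{equation}\label{eq_RS}
\vol_j(\pi_E K) \cdot \sup_{x \in E} \vol_{n-j} \big( K \cap (x + E^\perp) \big) \leq \binom{n}{j} \vol_n(K).
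\end{equation}
The next lemma is a routine combination of these two facts. Related arguments for the covariance of tilts appear in Brazitikos and Pandis \cite{BP}.

\begin{lemma}\label{lem_cov}
Let $K \subseteq \RR^n$ be a convex body with $\cov(K) \leq \sigma^2 \cdot \id$. Let $\eta$ be a probability measure with a log-concave density that is supported in $K$, and let $a_1 \geq \ldots \geq a_n$ be the eigenvalues of $\cov(\eta)$. Then
$$ \sqrt{a_j} \leq \frac{C \sigma n}{j} \qquad (j = 1, \ldots, n). $$
\end{lemma}

\begin{proof}
Let $E$ be spanned by eigenvectors corresponding to $a_1, \ldots, a_j$. The marginal $\eta_E$ of $\eta$ on $E$ is log-concave and is supported in $\pi_E K$. By \eqref{eq_slicing},
$$ \frac{j}{2} \log a_j - Cj \leq \ent(\eta_E) \leq \log \vol_j(\pi_E K). $$
Let $\rho_E$ be the density of the marginal on $E$ of the uniform probability measure on $K$. Gaussians maximize the entropy for a given covariance, and hence
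$$ \sup \rho_E \geq e^{-\ent(\rho_E)} \geq (2 \pi e \sigma^2)^{-j/2}. $$
By \eqref{eq_RS} we have $\vol_j(\pi_E K) \cdot \sup \rho_E \leq \binom{n}{j} \leq (en/j)^j$. The lemma follows from these three inequalities.
\end{proof}

\begin{corollary}\label{cor_tau}
Let $K, \sigma$ and $\mu$ be as in Corollary \ref{cor_trace}. Then \eqref{eq_tau} holds with $\tau(t) = C \sigma n / \sqrt{t}$.
\end{corollary}

\begin{proof}
The measure $\mu_{t,\theta}$ is supported in $K$ and is $t$-uniformly log-concave. Apply Lemma \ref{lem_cov} and the first inequality in \eqref{eq_uniform}. With $r = C \sigma n$ we get
$$ \tr \, \cov(\mu_{t,\theta}) \leq \sum_{j=1}^n \min \left\{ \frac{1}{t}, \frac{r^2}{j^2} \right\} \leq \int_0^\infty \min \left\{ \frac{1}{t}, \frac{r^2}{x^2} \right\} dx = \frac{2r}{\sqrt{t}}. \qedhere $$
\end{proof}

\section{Convex bodies with many small eigenvalues}\label{sec_example}

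Our examples are convex hulls of two parallel sets. One is a product of two Euclidean balls, and the other is a single, much larger ball of low dimension.

\begin{proposition}\label{prop_example}
Let $n \geq 3$, $1 \leq k \leq 2^n$ and $0 < \eps \leq 1/2$. There exists a convex body $K \subseteq \RR^n$ with the following two properties.
\begin{enumerate}
\item[(i)] $\displaystyle \frac{1}{\lambda_1(K)} \leq 4 (1 + C \eps)$.
\item[(ii)] There are non-zero Lipschitz functions $f_0, \ldots, f_k$ on $K$, such that the sets $\{ f_i \neq 0 \}$ are disjoint and
$$ \frac{\| \nabla f_i \|_{L^2(K)}}{\| f_i \|_{L^2(K)}} \leq \frac{1}{2} + \eps + C \eps^{-5/2} \sqrt{\xi} \qquad (i = 0, \ldots, k). $$
\end{enumerate}
In particular $\sqrt{\lambda_k(K)}$ obeys the bound in (ii).
\end{proposition}

\begin{proof}
Set
$$ d = \min \left\{ \lceil \log(k+1) \rceil, \left\lfloor \frac{n-1}{2} \right\rfloor \right\} \qquad \text{and} \qquad m = n - 1 - d. $$
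Since $\log 2 \leq \log(k+1) \leq n$, we have
\begin{equation}\label{eq_d}
1 \leq d \leq 3 \log(k+1), \qquad (k+1)^{1/d} \leq e^4, \qquad m \geq n/3.
\end{equation}
Consider the affine function $w(r) = \sqrt{\eps d} \, (1 + \eps r / d)$, and the convex body
$$ K = \left\{ (r,x,z) \in [0,m] \times \RR^d \times \RR^m \ ; \ |x| \leq w(r), \ \ |z| \leq \sqrt{\eps} \left( 1 - \frac{r}{m} \right) \right\}. $$
Let $\mu$ be the uniform probability measure on $K$. The coordinate $r$ has a density $q$ on $[0,m]$ that is proportional to $(1 + \eps r/d)^d (1 - r/m)^m$. Its logarithmic derivative satisfies
\begin{equation}\label{eq_drift}
1 - \eps \leq b(r) := - \frac{q'(r)}{q(r)} = \frac{1}{1 - r/m} - \frac{\eps}{1 + \eps r / d} \leq \frac{1}{1 - r/m}.
\end{equation}
Let $r, \zeta, \omega$ be independent, where $r$ has density $q$, and $\zeta$ and $\omega$ are uniform in $B^d$ and $B^m$ respectively. Then $\mu$ is the law of
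$$ \Phi(r, \zeta, \omega) = \left( r, \ w(r) \zeta, \ \sqrt{\eps} \, (1 - r/m) \, \omega \right). $$
Note that $0 \leq w' \leq \sqrt{\eps}$, and hence $|\partial_r \Phi|^2 \leq 1 + 2\eps$.

\medskip
\emph{Proof of (i).} Let $h$ be a smooth function on $[0,m]$ with $h(0) = 0$. By \eqref{eq_drift}, and since $q(m) = 0$,
$$ (1 - \eps) \int h^2 q \leq - \int h^2 q' = 2 \int h h' q. $$
The Cauchy-Schwarz inequality gives the Hardy inequality
\begin{equation}\label{eq_hardy}
\int h^2 q \leq \frac{4}{(1-\eps)^2} \int (h')^2 q.
\end{equation}
The case $h(r) = r$ shows that $\EE r^2 \leq 16$, and therefore $\EE w(r)^2 \leq 9 \eps d$.

Let $f$ be a smooth function on $\RR^n$. Set $\tilde{f} = f \circ \Phi$ and $\bar{f}(\zeta, \omega) = \int \tilde{f}(r, \zeta, \omega) q(r) dr$. Then
$$ \var_\mu(f) = \EE \, \var( \tilde{f} \, | \, \zeta, \omega) + \var(\bar{f}). $$
Apply \eqref{eq_hardy} to $h(r) = \tilde{f}(r, \zeta, \omega) - \tilde{f}(0, \zeta, \omega)$. It shows that the first term is at most
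$$ \frac{4}{(1-\eps)^2} \EE (\partial_r \tilde{f})^2 \leq \frac{4 (1 + 2\eps)}{(1-\eps)^2} \int |\nabla f|^2 d\mu. $$
For the second term, the Cauchy-Schwarz inequality in the variable $r$ gives
$$ \EE |\nabla_\zeta \bar{f}|^2 \leq \EE w(r)^2 \int |\nabla_x f|^2 d\mu, \qquad \EE |\nabla_\omega \bar{f}|^2 \leq \eps \int |\nabla_z f|^2 d\mu. $$
It is classical that the Poincar\'e constant of the uniform measure on $B^d$ is at most $C/d$ (see e.g. \cite{bobkov}). By tensorization,
$$ \var(\bar{f}) \leq \frac{C}{d} \EE |\nabla_\zeta \bar{f}|^2 + \frac{C}{m} \EE |\nabla_\omega \bar{f}|^2 \leq C' \eps \int |\nabla f|^2 d\mu. $$
Adding the two estimates proves (i).

\medskip
\emph{Proof of (ii).} Let $\delta = (k+1)^{-1/d}/4$. By comparing volumes, a maximal $2\delta$-separated subset of $\frac{1}{2} B^d$ has at least $k+1$ points. Choose $\zeta_0, \ldots, \zeta_k$ among them and set $\vphi_i(\zeta) = (\delta - |\zeta - \zeta_i|)_+$. The sets $\{ \vphi_i > 0 \}$ are disjoint subsets of $B^d$. Integration in polar coordinates and \eqref{eq_d} give
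\begin{equation}\label{eq_bump}
\frac{\int |\nabla \vphi_i|^2}{\int \vphi_i^2} = \frac{(d+1)(d+2)}{2 \delta^2} \leq C d^2.
\end{equation}
Let $T = \eps m / 2$. Set $\chi(r) = \sin(\pi (r-T)/T)$ for $r \in [T, 2T]$, and $\chi = 0$ elsewhere. Define
$$ f_i(r,x,z) = \frac{\chi(r)}{\sqrt{q(r)}} \, \vphi_i \left( \frac{x}{w(r)} \right). $$
These are Lipschitz functions, the sets $\{ f_i \neq 0 \}$ are disjoint, and $\int f_i^2 d\mu = \int \chi^2 dr \cdot \EE \vphi_i(\zeta)^2$. With $\zeta = x / w(r) \in B^d$, we have almost everywhere
$$ \sqrt{q} \, |\nabla f_i| \leq \left( |\chi'| + \frac{b}{2} \chi \right) \vphi_i(\zeta) + \frac{1 + w'}{w} \, \chi \, |\nabla \vphi_i(\zeta)|. $$
On $[T, 2T]$ we have $b \leq 1/(1-\eps) \leq 1 + 2\eps$, by \eqref{eq_drift}. On this interval we also have
$$ w \geq \frac{\eps^{3/2} T}{\sqrt{d}} = \frac{\eps^{5/2} m}{2 \sqrt{d}}. $$
By the triangle inequality in $L^2(\mu)$ and \eqref{eq_bump},
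$$ \frac{\| \nabla f_i \|_{L^2(\mu)}}{\| f_i \|_{L^2(\mu)}} \leq \frac{\pi}{T} + \frac{1}{2} + \eps + \frac{C d^{3/2}}{\eps^{5/2} m} \leq \frac{1}{2} + \eps + \frac{C' d^{3/2}}{\eps^{5/2} m}. $$
According to \eqref{eq_d} we have $d^{3/2}/m \leq C \sqrt{\xi}$, and (ii) follows. The last assertion follows from \eqref{eq_minmax}, applied to the span of $f_0, \ldots, f_k$.
\end{proof}

\begin{corollary}\label{cor_example}
Let $n \geq 3$ and $1 \leq k \leq 2^n$. There exist an isotropic convex body $K \subseteq \RR^n$ and non-zero Lipschitz functions $f_0, \ldots, f_k$ on $K$, such that the sets $\{ f_i \neq 0 \}$ are disjoint and $\int_K |\nabla f_i|^2 \leq C (1 + \xi) \int_K f_i^2$ for all $i$.
\end{corollary}

\begin{proof}
Take the body of Proposition \ref{prop_example} with $\eps = 1/2$, and translate it so that it is centered. By (i) and \eqref{eq_linear}, its covariance matrix $A$ satisfies $A \leq C \cdot \id$. The image of the body under $A^{-1/2}$ is isotropic. Replacing $f_i$ by $f_i \circ A^{1/2}$ multiplies the Rayleigh quotient by at most $\| A \|_{op} \leq C$.
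\end{proof}

\section{Proof of the main result}\label{sec_proof}

Let $K, \sigma$ and $\mu$ be as in Corollary \ref{cor_trace}. By Theorem \ref{thm_trace} and Corollary \ref{cor_tau}, for all $s > 0$ and $k \geq 1$,
\begin{equation}\label{eq_heat}
\log(k+1) - s \lambda_k(\mu) \leq \log \tr \, e^{sL} \leq \frac{C_0 \sigma n}{\sqrt{s}}.
\end{equation}
The choice $\sqrt{s} = 2 C_0 \sigma n / \log(k+1)$ yields
\begin{equation}\label{eq_low}
\sigma^2 \lambda_k(\mu) \geq \frac{\xi}{8 C_0^2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm_main}]
We begin with the lower bounds. Let $K \subseteq \RR^n$ be a convex body and $\sigma^2 = \| \cov(K) \|_{op}$. We claim that
\begin{equation}\label{eq_high}
\sigma^2 \lambda_k(K) \geq c n k^{2/n} \qquad \text{for } k > 2^n.
\end{equation}
By \eqref{eq_minmax}, the eigenvalue $\lambda_k(K)$ is upper semi-continuous under Hausdorff convergence of convex bodies, while $\sigma$ is continuous. We may thus assume that $K$ has a smooth boundary, and by scaling that $\sigma = 1$. The Li-Yau inequality \cite{LY} states that a positive solution $u$ of the heat equation in $K$ with Neumann boundary conditions satisfies $\partial_s \log u \geq -n/(2s)$. Applied to the heat kernel, it shows that $s^{n/2} \, \tr \, e^{sL}$ is non-decreasing in $s$. Hence, by \eqref{eq_heat} at time one,
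$$ k e^{-s \lambda_k(K)} \leq \tr \, e^{sL} \leq (C_1 / s)^{n/2} \qquad (0 < s \leq 1), $$
where $C_1 = e^{2 C_0}$. If $k^{2/n} \geq e^2 C_1$, then we may take $s = e^2 C_1 k^{-2/n}$ and obtain $\lambda_k(K) \geq n/s$, as claimed. Otherwise $k^{2/n}$ is bounded, and \eqref{eq_high} follows from \eqref{eq_low}, since $\xi \geq cn$ for $k > 2^n$.

Now, \eqref{eq_linear} implies that
$$ \frac{\lambda_k(K)}{\lambda_1(K)} \geq \max \{ 1, \sigma^2 \lambda_k(K) \}, $$
which is at least $c \Psi(n,k)$ by \eqref{eq_low} and \eqref{eq_high}. If $K$ is isotropic then $\sigma = 1$, and $\lambda_k(K) \geq c \Psi(n,k)$ by \eqref{eq_low}, \eqref{eq_high} and \eqref{eq_KLS}.

We turn to the upper bounds. The eigenvalues of the isotropic cube are the numbers $\lambda_1 |\alpha|^2$, where $\alpha \in \{0, 1, 2, \ldots\}^n$ and $\lambda_1 = \pi^2/12$. At least $k+1$ vectors $\alpha$ have all their coordinates at most $\lceil k^{1/n} \rceil$. Therefore $\lambda_k \leq 4 n k^{2/n} \lambda_1$ for the cube. This proves both upper bounds when $k > 2^n$. It also settles the case $n \leq 2$ of all the assertions, since $\xi$ is then bounded from below. Note also that $\xi \leq 1$ implies $k \leq 2^n$.

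Assume that $n \geq 3$ and $k \leq 2^n$. Corollary \ref{cor_example} provides an isotropic body with $\lambda_k(K) \leq C(1 + \xi)$. By Proposition \ref{prop_example}, for any $0 < \eps \leq 1/2$,
$$ R(n,k) \leq (1 + C \eps) \left( 1 + 2\eps + C \eps^{-5/2} \sqrt{\xi} \right)^2. $$
The choice $\eps = 1/2$ gives $R(n,k) \leq C (1 + \xi)$. When $\xi \leq 1$, the choice $\eps = \xi^{1/7}/2$ gives $R(n,k) \leq 1 + C \xi^{1/7}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_trace}]
The two inequalities are \eqref{eq_heat} and \eqref{eq_low}. For the converse, let $0 < a \leq 1/3$ be a small universal constant, and assume that $1 \leq s \leq a^2 n^{2/3}$. Then $\ell = a n / \sqrt{s} \geq 1$. Choose $k$ with $k + 1 = \lceil e^\ell \rceil$, so that $\ell \leq \log(k+1) \leq 2\ell$ and $k \leq 2^n$. By Theorem \ref{thm_main} there is an isotropic convex body with $\lambda_k \leq C(1 + \ell^3/n^2)$. For this body,
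$$ \log \tr \, e^{sL} \geq \ell - C s - \frac{C s \ell^3}{n^2} \geq \ell \, (1 - 2 C a^2) \geq \frac{\ell}{2}, $$
provided that $a$ is small enough.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_cheeger}]
Let $\mu$ be the uniform probability measure on an isotropic convex body $K$. We use Ledoux's form of Buser's inequality: for $A \subseteq K$ and $s > 0$,
$$ \| 1_A - e^{sL} 1_A \|_{L^1(\mu)} \leq 2 \sqrt{s} \cdot \frac{\per(A)}{\vol_n(K)}. $$
See \cite{ledoux}, and \cite{DM} for a setting that includes non-smooth convex bodies. The left-hand side equals $2 \mu(A) - 2 \langle e^{sL} 1_A, 1_A \rangle$.

Let $A_0, \ldots, A_k$ be disjoint sets of positive volume with $\per(A_i) \leq h \vol_n(A_i)$. The functions $u_i = 1_{A_i} / \sqrt{\mu(A_i)}$ are orthonormal, and $\langle e^{sL} u_i, u_i \rangle \geq 1 - h \sqrt{s}$. Set $\ell = \lfloor (k+1)/2 \rfloor$. By Ky Fan's principle,
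$$ 1 - h \sqrt{s} \leq \frac{1}{k+1} \sum_{j=0}^k e^{-s \lambda_j(K)} \leq \frac{1}{2} + e^{-s \lambda_\ell(K)}. $$
Taking $s = 2 / \lambda_\ell(K)$ we obtain $h \geq \sqrt{\lambda_\ell(K)}/4$. Since $\ell + 1 \geq \sqrt{k+1}$, Theorem \ref{thm_main} shows that $h_k(K) \geq c \sqrt{1 + \xi}$.

For the upper bound when $n \geq 3$, take $K$ and $f_0, \ldots, f_k$ from Corollary \ref{cor_example}. The Cauchy-Schwarz inequality gives $\int_K |\nabla (f_i^2)| \leq C \sqrt{1 + \xi} \int_K f_i^2$. By the co-area formula, some level set $A_i = \{ f_i^2 > t_i \}$ of positive volume, with $t_i > 0$, satisfies $\per(A_i) \leq C \sqrt{1 + \xi} \, \vol_n(A_i)$. These sets are disjoint. When $n \leq 2$, cut the isotropic cube into $k + 1 \leq 5$ equal slabs.
\end{proof}

\begin{remark}
The functions in Proposition \ref{prop_example} are supported in the region $\{ r \geq \eps m / 2 \}$, whose measure is at most $e^{-c \eps n}$. The cluster of eigenvalues near $\lambda_1$ is thus created by an exponentially small part of the body. This is the reason for localizing the measure $g^2 \mu$ rather than $\mu$, and for requiring \eqref{eq_tau} for all tilts. Estimates for the covariance along typical paths of the stochastic localization of $\mu$ do not see this region.
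\end{remark}

\begin{remark}
We make no claim that the exponent $1/7$ in Theorem \ref{thm_main} is optimal. Our lower bound exceeds one only when $\xi$ is larger than a universal constant. We do not know whether $R(n,k)$ stays bounded away from one when $\log k \geq \delta n^{2/3}$, for every fixed $\delta > 0$ and large $n$.
\end{remark}

\end{document}
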